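# Removing Tunability at Sublogarithmic Cost with Incommensurate Upload Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a tunable data upload by uploads of one fixed frequency costs depth $\Theta(\log(1/\varepsilon))$. We ask whether this logarithm is the price of fixing the frequencies, or only of the periodicity that a single frequency imposes. We show that it is the price of periodicity. With any two fixed frequencies of irrational ratio, one qubit approximates every tunable circuit in depth $o(\log(1/\varepsilon))$. If the ratio is not a Liouville number, the optimal worst-case depth for one-variable circuits of bounded total frequency is $\Theta(\mathcal L)$, where $\mathcal L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. With $a$ ancilla qubits it is $\Theta(4^{-a}\mathcal L)$, for $a$ up to a constant multiple of $\log\log(1/\varepsilon)$. With unrestricted ancillas we determine the optimal depth, up to constants, for every incommensurate finite set of frequencies, in terms of its recurrence time. For $r$ badly approximable frequencies it is $\Theta(\mathcal L^{1/r})$. The proofs combine lattice transference, interpolation at irregular frequencies, and a mismatch argument at almost-periods.

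## I. Introduction

A basic question about any learning architecture is how much depth must be paid when a trainable component is frozen. In quantum data re-uploading [1], the input enters through gates $e^{iwx\sigma_z}$, and the natural component to freeze is the frequency $w$. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko [2] showed that universality survives when all uploads share one frequency. Liu and Pira [3] quantified the cost. They approximated a tunable gate on $[0,1]$ with $O_\sigma(\log^\sigma(1/\varepsilon))$ fixed uploads for every $\sigma>1$, and proved a lower bound $\Omega(\log(1/\varepsilon))$ from the mismatch between a periodic circuit and a nonperiodic target.

The order of growth for one frequency is now settled. A matching single-qubit upper bound is reported in [4]. With ancillas the task is the fractional query problem, and the logarithmic algorithm of Gilyén, Su, Low and Wiebe [5] was proved optimal in [6].

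Freezing the frequencies, however, does not require making them equal. A device could offer two calibrated uploads, say of frequencies $\pi/2$ and $\pi/\sqrt2$. This amounts to supplying the same feature twice, in different units. No frequency is trained, yet the circuits are no longer periodic. *What does removing tunability cost for a fixed finite alphabet of frequencies?*

It is well known that distinct encoding frequencies enlarge the Fourier spectrum of a model [7, 8], and that propagators at two incommensurate times determine a Hamiltonian [9]. Neither fact gives an approximation rate under the constraint of unitarity. The rate

$$\mathcal L(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

is familiar from fractional queries to oracles with eigenvalues $\pm1$ [10]. To our knowledge, no sublogarithmic rate was known for a fixed set of gates and a signal ranging over an interval. We obtain three results.

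First, we determine the cost for every incommensurate alphabet when ancillas are free. Let $q(D)$ be the recurrence time of the alphabet at resolution $1/D$ (Definition 3). The worst-case depth for tunable circuits of total frequency $W$, with any number of layers, is

$$\Theta\big(W+D_*(\varepsilon)\big),\qquad D_*(\varepsilon)=\min\{D\in\mathbb N:\ D\,q(D)\log(2q(D))\ge\log(1/\varepsilon)\}.\tag{1}$$

For $r$ badly approximable frequencies, $D_*=\Theta(\mathcal L^{1/r})$. Thus one extra fixed gate gives a better than quadratic saving.

Second, the logarithm can be beaten without ancillas. Every incommensurate alphabet gives depth $o(\log(1/\varepsilon))$ on one qubit. Under a mild Diophantine condition the depth is $O(\mathcal L)$, which is optimal in the worst case.

Third, width becomes useful. With one frequency, ancillas do not change the order of the cost. With a Diophantine alphabet, $a$ ancillas give worst-case depth $\Theta(4^{-a}\mathcal L)$ for $a\le c\log\log(1/\varepsilon)$.

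| Alphabet | One qubit | Unrestricted ancillas |
|---|---|---|
| One frequency, single target gate [3–6] | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |
| Any incommensurate alphabet | $o(\log(1/\varepsilon))$ for each target | $\Theta(D_*)$ |
| $r\ge2$ badly approximable frequencies | $\Theta(\mathcal L)$ | $\Theta(\mathcal L^{1/r})$ |

*Table I. Upload depth as $\varepsilon\to0$. The $\Theta$ entries in the last two rows are worst cases over one-variable circuits of bounded total frequency.*

Section II sets up the models and tools. Section III states the results, Section IV explains the mechanisms behind them, and Section V discusses what remains open. Appendices A, B and C prove the rigidity theorem, the upper bounds and the lower bounds.

## II. Preliminaries and Methods

### Notation

We write $\|\cdot\|$ for the operator norm and $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. Inputs lie in $[0,1]^m$. Constants $c,C$, and those implicit in $O$, $\Omega$ and $\Theta$, may depend on the alphabet and on $m$.

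### A. Circuit models

**Definition 1 (Tunable upload circuits).** A tunable circuit is a product

$$V(x)=B_0\prod_{j=1}^{L}\big(e^{iw_jx_{k_j}\sigma_z}B_j\big),\qquad B_j\in SU(2),\quad w_j\in\mathbb R .$$

Its *weight*, or total frequency, is $\sum_j|w_j|$.

**Definition 2 (Fixed alphabet circuits).** An alphabet is a tuple $\omega=(\omega_1,\dots,\omega_r)$ of positive numbers. We take $\omega_1=\pi/2$, the frequency used in [3], and put $\alpha_s=\omega_s/\omega_1$. An $\omega$-circuit of depth $D$ with $a$ ancillas is

$$U(x)=B_0\prod_{j=1}^{D}\big((e^{i\omega_{s_j}x_{k_j}\sigma_z}\otimes I)B_j\big),\qquad B_j\in U(2^{a+1}).$$

Its error for the target $V$ is

$$\sup_{x\in[0,1]^m}\big\|U(x)(I\otimes|0\rangle)-V(x)\otimes|0\rangle\big\|.$$

Let $D_a(V,\varepsilon)$ be the least depth with error at most $\varepsilon$, where $a=\infty$ allows any number of ancillas. Let $D^m_a(W,\varepsilon)$ be its supremum over all $m$-variable tunable circuits of weight at most $W$.

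As in [3], depth counts uploads, and an inverse upload has unit cost by conjugation with $\sigma_x$. The alphabet depends on neither the target nor $\varepsilon$.

**Definition 3 (Recurrence time).** For $D\in\mathbb N$ let

$$q(D)=\min\{q\in\mathbb N:\ \langle q\alpha_s\rangle\le 1/D\ \text{ for all } s\}.$$

The alphabet is *incommensurate* if $q(D)\to\infty$. It is *Diophantine* if $q(D)\ge cD^\gamma$ for some $\gamma>0$. It is *badly approximable* if $r\ge2$ and $q(D)\ge cD^{r-1}$.

The function $q$ is nondecreasing, and the following facts are classical [11].

- Dirichlet's theorem gives $q(D)\le D^{r-1}$.
- An alphabet is incommensurate exactly when some $\alpha_s$ is irrational. It is Diophantine if some $\alpha_s$ is irrational and not a Liouville number.
- The choice $\alpha_s=2^{(s-1)/r}$ is badly approximable.
- Almost every alphabet has $q(D)=D^{r-1-o(1)}$.

We also use the group $\Gamma=\{2k\cdot\omega:k\in\mathbb Z^r\}$, with word length

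$$\operatorname{len}(\lambda)=\min\{|k|_1:\lambda=2k\cdot\omega\}.$$

For $\lambda\in\Gamma$, the gate $e^{i\lambda x\sigma_z/2}$ is an $\omega$-circuit of depth $\operatorname{len}(\lambda)$. Note that $\operatorname{len}(\pi)=1$.

### B. Synthesis and approximation tools

**Theorem 4 (Generalized QSP [12], in the form used in [2, 3]).** Let $P$ be a Laurent polynomial of degree at most $N$ with $|P|\le1$ on the unit circle. Then $P(e^{2iy})$ is the upper left entry of a product of $2N$ gates $e^{iy\sigma_z}$ and constant $SU(2)$ gates.

**Theorem 5 (Robust oblivious amplitude amplification [5, 10]).** Let $k$ be odd, and let unitaries $G$ and $V$ satisfy $\|\langle0|G|0\rangle-\sin(\tfrac{\pi}{2k})V\|\le\delta$, where $|0\rangle$ is the ancilla state. Put $\mathcal R=I\otimes(2|0\rangle\langle0|-I)$ and $U=(-G\mathcal RG^\dagger\mathcal R)^{(k-1)/2}G$. Then $\|\langle0|U|0\rangle-V\|=O_k(\delta)$.

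By unitarity, the error of this $U$ in the sense of Definition 2 is $O_k(\sqrt\delta)$.

**Theorem 6 (Transference [13]).** Suppose every nonzero vector in the dual of a full-rank lattice in $\mathbb R^r$ has Euclidean norm at least $1$. Then every point of $\mathbb R^r$ is within distance $r/2$ of the lattice.

## III. Main Results

### A. Structural rigidity of fixed alphabet circuits

**Theorem 7 (Recurrence and resolution).** For each alphabet there is $\kappa\ge1$ such that the following hold for all $D\in\mathbb N$.

(i) Every one-variable $\omega$-circuit of depth at most $D$ satisfies $\|U(4q(13D))-U(0)\|\le 1/2$.

(ii) For every real $y$ there is $\lambda\in\Gamma$ with $|\lambda-y|\le\kappa/q(D)$ and $\operatorname{len}(\lambda)\le\kappa(D+|y|)$.

See Appendix A for the proof. Part (i) replaces the exact period $4$ of [3] by an almost-period that grows with depth. Part (ii) says that a late recurrence forces a finely spaced spectrum.

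### B. Upper bounds from frequency interpolation

**Theorem 8 (Unrestricted width).** Let $\omega$ be incommensurate. For all sufficiently small $\varepsilon$ and all $W\ge1$,

$$D^m_\infty(W,\varepsilon)\le C\,(W+D_*(\varepsilon)).$$

The circuits use $O(\log W+\log\log(1/\varepsilon))$ ancillas.

The proof is in Appendix B.1.

**Theorem 9 (Few or no ancillas).** Let $\omega$ be Diophantine. There are $c,C>0$, depending only on $\omega$, such that for each $W\ge1$ and all $\varepsilon<\varepsilon_0(\omega,W)$,

$$D^1_a(W,\varepsilon)\le C\,4^{-a}\mathcal L(\varepsilon)\qquad\text{for }0\le a\le c\log\log(1/\varepsilon).$$

The proof is in Appendix B.3. Replacing gates one at a time gives $D_0(V,\varepsilon)=O(L\,\mathcal L(\varepsilon))$ as $\varepsilon\to0$, for any circuit $V$ with $L$ uploads in any number of variables.

**Theorem 10 (Any irrational ratio suffices).** Let $\omega$ be incommensurate. Every tunable circuit $V$ satisfies $D_0(V,\varepsilon)=o(\log(1/\varepsilon))$.

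The proof is in Appendix B.4.

### C. Lower bounds from recurrence and counting

The next three theorems hold for every alphabet. They are proved in Appendix C.

**Theorem 11 (Mismatch at an almost-period).** Let $D\in\mathbb N$, $q=q(13D)$ and $\eta=\pi/(4q)$. Every $\omega$-circuit of depth at most $D$, with any number of ancillas, has error at least $\exp(-CDq\log(2q))$ for the gate $e^{i\eta x\sigma_z}$. Moreover, for $W\ge1$ and $\varepsilon\le1/4$,

$$D^m_\infty(W,\varepsilon)\ge c\,(W+D_*(\varepsilon)).$$

For a commensurate alphabet, $q(13D)$ is eventually constant, so one fixed gate requires logarithmic depth. The hypothesis of Theorem 10 is therefore necessary.

**Theorem 12 (A typical gate).** For almost every real $\eta$, we have $D_\infty(e^{i\eta x\sigma_z},\varepsilon)=\Omega_\eta(\mathcal L(\varepsilon)^{1/r})$.

**Theorem 13 (Limited width).** For all sufficiently small $\varepsilon$ and all $a\ge0$, we have $D^1_a(1,\varepsilon)\ge c\,4^{-a}\mathcal L(\varepsilon)$.

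Combining the upper and lower bounds gives the following.

**Corollary 14 (Optimal costs).** Let $W\ge1$ and $\varepsilon\to0$.

(i) For every incommensurate alphabet, $D^m_\infty(W,\varepsilon)=\Theta(W+D_*(\varepsilon))$. For almost every alphabet of $r\ge2$ frequencies, $D_*(\varepsilon)=(\log(1/\varepsilon))^{1/r+o(1)}$.

(ii) For a badly approximable alphabet, $D^m_\infty(W,\varepsilon)=\Theta(W+\mathcal L^{1/r})$, and almost every single gate costs $\Theta_\eta(\mathcal L^{1/r})$. For fixed $W$, $\Theta(\log\log(1/\varepsilon))$ ancillas are necessary and sufficient to reach this worst-case order.

(iii) For a Diophantine alphabet and fixed $W$, $D^1_a(W,\varepsilon)=\Theta(4^{-a}\mathcal L)$, uniformly for $0\le a\le c\log\log(1/\varepsilon)$.

## IV. Fixed Alphabet Approximation Mechanisms

This section is informal. It describes the proofs and identifies the ideas taken from earlier work.

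### A. Frequency interpolation and upper bounds

By Theorem 7(ii), depth $O(D)$ reaches about $n=Dq$ frequencies with spacing $1/q$, where $q=q(D)$. As a function of $\lambda$ on this range, $e^{i\lambda x}$ is within $q^{-\Omega(n)}$ of a polynomial of degree less than $n$. Its values at the available frequencies therefore determine its values at all intermediate ones to this accuracy. This is the origin of Eq. (1).

With ancillas, all these frequencies can be queried in superposition. A linear map of bounded norm converts the samples into a plane wave in $\lambda$, on which a tunable upload acts as a translation independent of $x$. We recover the target as an overlap of two nested windows, an idea that Alase [14] used for equally spaced frequencies. The norm bound adapts Gröchenig's step-function argument for irregular sampling [15].

A single qubit must instead visit the frequencies one after another. We use $SU(2)$ nonlinear Fourier series [16] and invert them near the identity in an $\ell^1$ norm, as Dong, Lin, Ni and Wang did for ordinary QSP [17]. The difficulty here is that nonlinear terms create frequencies outside the interpolation range. An exponential weight controls these terms, through a local form of the Nevai–Totik inequality [18].

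With this weight, a uniform grid would need $n\log n$ nodes, which would cancel the gain. We use a grid that is dense only near the origin and can be traversed with $O(n)$ uploads. With ancillas, $2b$ basis states expose $b^2$ frequency differences at once, which explains the factor $4^{-a}$.

### B. Recurrence, counting and lower bounds

The mismatch argument of [3] survives when the period is only approximate. At its almost-period the circuit returns near its initial value, while a suitable target has changed sign. To propagate smallness from $[0,1]$ to that point we use bandwidth, in the spirit of Kovrijkine's estimates [19]. Counting modes would not distinguish between different rationally independent alphabets of the same size.

At small width a second obstruction takes over. Tunable circuits of bounded weight have at least order $\mathcal L$ degrees of freedom visible at precision $\varepsilon$, while an $\omega$-circuit has $O(4^aD)$ parameters.

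## V. Conclusion and Outlook

The logarithmic cost of removing tunability is specific to commensurate encodings. For an incommensurate alphabet, the cost at large width is set by the recurrence time. For a Diophantine alphabet, the worst-case cost at small width is set by the number of parameters.

These results are asymptotic. They count uploads only and assume exactly known frequencies, so they do not assert a saving in the total number of elementary gates.

Two questions remain open. The targets in Theorem 13 have more layers as $\varepsilon$ decreases. For one typical gate on one qubit, our bounds leave a gap between $\mathcal L^{1/r}$ and $\mathcal L$. Also, for badly approximable alphabets the lower bound $\Omega(\mathcal L^{1/r}+4^{-a}\mathcal L)$ is attained at small and at large width, but we have not shown that it is attained in between.

## Appendix A. Proofs for rigidity

*Proof of Theorem 7.* (i) At $x=4q(13D)$, each upload equals $e^{2\pi i\,q(13D)\alpha_s\sigma_z}$, which is within $2\pi/(13D)$ of $I$. Telescoping gives $\|U(x)-U(0)\|\le2\pi/13<1/2$.

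(ii) Put $q=q(D)$. The lattice $\{(q\,k\cdot\alpha,\ k_2/D,\dots,k_r/D):k\in\mathbb Z^r\}$ has dual

$$\{(u/q,\ D(p_2-u\alpha_2),\dots,D(p_r-u\alpha_r)):u,p_2,\dots,p_r\in\mathbb Z\}.$$

Every nonzero dual vector has norm at least $1$. This is clear if $u=0$ or $|u|\ge q$, and it follows from the minimality of $q$ otherwise.

Apply Theorem 6 to the point $(qy/\pi,0,\dots,0)$. We obtain $k$ such that $\lambda=\pi k\cdot\alpha=2k\cdot\omega$ satisfies $|\lambda-y|\le\pi r/(2q)$, with $|k_s|\le rD/2$ for $s\ge2$. These bounds force $|k_1|=O(D+|y|)$. ∎

## Appendix B. Proofs for upper bounds

### B.1. Unrestricted width

**Lemma 15 (Diagonal phases).** Suppose all $\lambda_j\in\Gamma$ have length at most $K\in\mathbb N$. Then $\sum_je^{i\lambda_jx}|j\rangle\langle j|$ is implemented exactly with $2rK$ uploads and one extra qubit, which starts and ends in $|0\rangle$.

*Proof.* Write $\lambda_j=2k^{(j)}\cdot\omega$ with $|k^{(j)}|_1\le K$. For each $s$, apply $2K$ uploads of frequency $\omega_s$ to the extra qubit, using swaps. By flips controlled on $j$, keep this qubit in $|0\rangle$ during $K+k^{(j)}_s$ of these uploads and in $|1\rangle$ during the others. ∎

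**Lemma 16 (Irregular sampling).** Divide $[-4\beta,4\beta]$ into $J=400n$ equal cells and choose a point $\lambda_j$ in each. Every polynomial $p$ of degree less than $n$ satisfies

$$\frac1{4\beta}\int_{-2\beta}^{2\beta}|p|^2\le\frac{16}{J}\sum_j|p(\lambda_j)|^2 .$$

*Proof.* By scaling, assume $\beta=4\sqrt n$. The cells have length $h=\beta/(50n)$. For $|u|\le3\beta$, put $g(\lambda)=p(\lambda)e^{-(\lambda-u)^2/2}$. This function lies in the span of the first $n$ Hermite functions centered at $u$, so

$$\|g'\|_2^2+\|(\lambda-u)g\|_2^2\le2n\|g\|_2^2 .$$

Let $g_0$ equal $g(\lambda_j)$ on the $j$th cell and vanish outside $[-4\beta,4\beta]$. Inside this interval, Cauchy–Schwarz on each cell bounds the norm of $g-g_0$ by $h\|g'\|_2$. Outside it, $|\lambda-u|\ge\beta$. Hence

$$\|g-g_0\|_2\le\sqrt{2n}\,(h+1/\beta)\|g\|_2\le\tfrac12\|g\|_2 .$$

Thus $\|g\|_2^2\le4\|g_0\|_2^2$, that is,

$$\int|p(\lambda)|^2e^{-(\lambda-u)^2}d\lambda\le4h\sum_j|p(\lambda_j)|^2e^{-(\lambda_j-u)^2}.$$

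Integrate over $|u|\le3\beta$. The Gaussian integral is always at most $\sqrt\pi$, and it is at least $\sqrt\pi/2$ when $|\lambda|\le2\beta$. This gives $\int_{-2\beta}^{2\beta}|p|^2\le8h\sum_j|p(\lambda_j)|^2$, which is the claim. ∎

*Proof of Theorem 8.* Set

$$D=D_*(\varepsilon),\quad q=q(D),\quad n=\lceil8(D+W)q\rceil,\quad \beta=100\kappa n/q .$$

Then $W\le\beta=O(D+W)$, and the cells in Lemma 16 have length $2\kappa/q$. By Theorem 7(ii), each cell contains some $\lambda_j\in\Gamma$ of length $O(D+W)$. By Lemma 15, the state

$$\psi(x)=J^{-1/2}\sum_je^{i\lambda_jx}|j\rangle$$

can be prepared in depth $O(D+W)$.

*Reconstructing a plane wave.* Let $\mathcal H=L^2(\mathbb R,d\lambda/4\beta)$ and $e_x(\lambda)=e^{i\lambda x}\mathbf 1_{[-2\beta,2\beta]}(\lambda)$. Define $E:\mathbb C^J\to\mathcal H$ by

$$J^{-1/2}(p(\lambda_j))_j\longmapsto p\,\mathbf 1_{[-2\beta,2\beta]}\qquad(\deg p<n),$$

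and by zero on the orthogonal complement of these vectors. Lemma 16 shows that $E$ is well defined and $\|E\|\le4$.

For $x\in[0,1]$ and $|\lambda|\le4\beta$, the Taylor polynomial of $\lambda\mapsto e^{i\lambda x}$ of degree $n-1$ has error at most

$$\delta=(4e\beta/n)^n=(400e\kappa/q)^n .$$

Therefore $\|E\psi(x)-e_x\|\le5\delta$. Since $q\to\infty$ as $\varepsilon\to0$, for small $\varepsilon$ we have $\delta\le(2q)^{-n/2}\le\varepsilon^4$.

*Applying the target.* For $x\in[0,1]^m$, let $\psi(x)$ and $e_x$ denote the tensor products over the coordinates. Expand $V(x)=\sum_\mu V_\mu e^{i\mu\cdot x}$, where $|\mu|_\infty\le W$. With $(\tau_\mu f)(\lambda)=f(\lambda+\mu)$, put

$$\widehat V=\sum_\mu V_\mu\otimes\tau_\mu .$$

This operator is unitary, because it is the circuit $V$ with each upload replaced by a controlled translation.

Let $\chi$ be multiplication by the indicator of $[-\beta,\beta]^m$. Since $W\le\beta$, we have $\chi\tau_\mu e_x=e^{i\mu\cdot x}\chi e_x$. Hence $\langle e_x|\chi\widehat V|e_x\rangle=2^{-m}V(x)$. The matrix $A=(E^{\otimes m})^\dagger\chi\widehat VE^{\otimes m}$ is independent of $x$ and satisfies

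$$\|A\|\le16^m,\qquad \langle\psi(x)|A|\psi(x)\rangle=2^{-m}V(x)+O(\delta).$$

Choose an odd $k=k(m)$ with $s=\sin(\frac\pi{2k})\le32^{-m}$. Dilate the contraction $2^msA$ to a unitary using one more qubit. Prepare $\psi(x)$, apply this unitary, and undo the preparation. The resulting circuit has block $sV(x)+O(\delta)$. Theorem 5 gives error $O(\varepsilon^2)\le\varepsilon$ in depth $O(D+W)$.

The number of ancillas is $O(\log J)$. The stated bound follows from $q\le D^{r-1}$ and $D=O(\log(1/\varepsilon))$. ∎

### B.2. Correcting a small residual at small width

In this subsection $\omega$ is incommensurate. Fix an integer $n$ and a real number $M$ with $\log(8n)\le M\le n$. Put

$$Q(s)=\sqrt{M^2+s^2},\qquad \ell(s)=\log\Big(e+\frac n{Q(s)}\Big),\qquad \|p\|_Q=\sup_{s\in\mathbb R}|p(s)|e^{-Q(s)}.$$

The function $Q$ is subadditive and $1$-Lipschitz. Also $1\le\ell(s)\le\ell(0)$, and $\ell(s')\le2\ell(s)$ whenever $|s-s'|\le1$.

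**Lemma 17 (Weighted Bernstein inequality).** There is an absolute constant $C_0\ge1$ with the following property. If $\deg p<n$, the supremum defining $\|p\|_Q$ is attained in $[-4n,4n]$, and

$$|p'(s)|e^{-Q(s)}\le C_0\,\ell(s)\|p\|_Q\qquad(|s|\le5n).$$

Consequently $\|p'\|_Q\le C_0\ell(0)\|p\|_Q$.

*Proof.* Normalize $\|p\|_Q=1$. Then $|p|\le e^{\sqrt2n}$ on $[-n,n]$. Bernstein's bound for the growth of a polynomial outside an interval gives

$$\log|p(s)|\le n\big(\sqrt2+\log(2|s|/n)\big)\qquad(|s|\ge n).\tag{2}$$

For $|s|\ge4n$ the right side is at most $|s|-n/2$. This proves the first claim.

Now let $|s|\le6n$ and put $\Delta(u)=\log|p(s+u)|+\log|p(s-u)|-2Q(s)$. The Poisson inequality in a half-plane gives

$$\log|p(s+iy)|-Q(s)\le\frac{|y|}\pi\int_0^\infty\frac{\max(\Delta(u),0)}{u^2}\,du .$$

For all $u>0$,

$$\Delta(u)\le Q(s+u)+Q(s-u)-2Q(s)\le\min\{u^2/Q(s),\,2u\}.$$

For $u\ge7n$, Eq. (2) gives $\Delta(u)\le2n(\sqrt2+\log(4u/n))$. Splitting the integral at $Q(s)$ and $7n$ bounds it by $1+2\log(7n/Q(s))+O(1)=O(\ell(s))$. Thus

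$$|p(s+iy)|\le\exp\big(Q(s)+O(|y|\ell(s))\big).$$

For $|s|\le5n$, Cauchy's estimate on the circle of radius $1/\ell(s)$ about $s$ gives the derivative bound. The last statement follows by applying the first claim to $p'$. ∎

Next fix a radius $\rho$ and a power of two $b\ge1$ such that

$$R:=\frac{\rho}{2C_0\ell(0)}\ge b^2,\qquad n\ge b^2.\tag{3}$$

Let $T(\rho)$ be the least integer $T\ge1$ such that every point of $[0,4]$ is within $1/(24\rho)$ of an element of $\Gamma$ of length at most $T$. By Theorem 7(ii), $T(\rho)$ is finite, and $T(\rho)=O(\rho^{1/\gamma})$ for a Diophantine alphabet.

A *configuration* is a pair of tuples $(\mu_u)_{0\le u<b}$ and $(\mu'_v)_{0\le v<b}$ in $\Gamma$. It *exposes* the differences $\mu'_v-\mu_u$. A *tour* is a sequence of configurations that starts and ends with all entries zero. The cost of a step is the largest length of the change in an entry. The cost of a tour is the sum over its steps.

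**Lemma 18 (A short tour).** There is a tour of cost $O(n/b^2+\rho^2T(\rho))$ whose set $\Lambda$ of exposed frequencies satisfies

$$\|p\|_Q\le2\max_{\lambda\in\Lambda}|p(R\lambda)|e^{-Q(R\lambda)}\qquad(\deg p<n).\tag{4}$$

*Proof.* For each level $d=1,\dots,\lceil\ell(0)\rceil$, put $h_d=1/(12C_0Rd)$. Then $b^2h_d\le1/12$ and $h_d/2\ge1/(24\rho)$. For each integer $g$ with $0\le g\le\pi/(b^2h_d)$, choose entries of length at most $T(\rho)$ such that

$$|\mu_u+uh_d|\le h_d/2,\qquad|\mu_v'-(gb^2+vb)h_d|\le h_d/2 .$$

Move from zero to this configuration. Translate all the $\mu'_v$ together, in steps of $\pi$, through the shifts $\pi k$ with $|k|\le33ne^{-d}/R+1$. Then return to zero.

There are $O(Rd/b^2)$ values of $g$ at level $d$. Since $R\,\ell(0)^2\le\rho^2$, the total cost is

$$\sum_dO\Big(\frac{Rd}{b^2}\Big)\Big(T(\rho)+\frac{ne^{-d}}R\Big)=O\Big(\rho^2T(\rho)+\frac n{b^2}\Big).$$

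To prove (4), let $s\in[-4n,4n]$ attain $\|p\|_Q$, and put $d=\lceil\ell(s)\rceil$. From $e^{d-1}<e+n/Q(s)$ we get $|s|\le e(4e+1)ne^{-d}\le33ne^{-d}$. Write

$$s/R=\pi k+y\quad(0\le y<\pi),\qquad \lfloor y/h_d\rfloor=gb^2+vb+u .$$

The corresponding exposed frequency $\lambda$ satisfies $|R\lambda-s|\le2Rh_d\le1/(6C_0\ell(s))$. By Lemma 17, the derivative of $pe^{-Q}$ between $s$ and $R\lambda$ has modulus at most $3C_0\ell(s)\|p\|_Q$. So $|p|e^{-Q}$ is at least $\|p\|_Q/2$ at $R\lambda$. ∎

For a series $f(z)=\sum_\lambda c_\lambda e^{i\lambda z}$ with real frequencies and scalar or matrix coefficients, define

$$\|f\|_*=\sum_\lambda\|c_\lambda\|e^{Q(R\lambda)} .$$

This norm is submultiplicative and dominates $\sup_{|z|\le R}\|f(z)\|$. If $y=\sum_j\|Y_j\|_*\le1$, expanding the exponentials gives

$$\prod_je^{Y_j}=I+\sum_jY_j+\mathcal N,\qquad\|\mathcal N\|_*\le e^y-1-y\le y^2.\tag{5}$$

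We write $f\equiv g$ when $f-g=O(z^n)$ at the origin.

**Lemma 19 (Interpolation).** There are $\lambda_1,\dots,\lambda_n\in\Lambda$ and a linear map $\Pi$ into the span of the $e^{i\lambda_jz}$, acting entrywise on matrices, such that:

(a) $\Pi f\equiv f$, and $\Pi f$ depends only on the first $n$ Taylor coefficients of $f$;

(b) $\|\Pi f\|_*\le2n\|f\|_*$;

(c) $\|\Pi f\|_*\le4ne^M\sup_{|z|\le\rho}\|f(z)\|$ for entire $f$.

*Proof.* By (4), $\Lambda$ has at least $n$ points. Choose $n$ of them to maximize the modulus of $\det[(R\lambda_j)^{k-1}e^{-Q(R\lambda_j)}]_{j,k=1}^n$. Let $p_j$ be the Lagrange polynomials of the nodes $R\lambda_j$. Maximality and Cramer's rule give $|p_j(R\lambda)|e^{-Q(R\lambda)}\le e^{-Q(R\lambda_j)}$ for $\lambda\in\Lambda$. Hence (4) gives

$$\|p_j\|_Q\le2e^{-Q(R\lambda_j)}.$$

Define

$$\Pi f=\sum_j\big[p_j(-iR\partial_z)f\big](0)\;e^{i\lambda_jz}.$$

For $\deg p<n$ we have $p=\sum_jp(R\lambda_j)p_j$, so $p(-iR\partial_z)$ gives the same value at $0$ on $f$ and on $\Pi f$. This proves (a).

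For $f=e^{i\lambda z}$, the $j$th coefficient is $p_j(R\lambda)$, of modulus at most $2e^{Q(R\lambda)-Q(R\lambda_j)}$. This proves (b).

For $f=\sum_kf_kz^k$, the $j$th coefficient is $\sum_kp_j^{(k)}(0)(-iR)^kf_k$. Lemma 17 gives $|p_j^{(k)}(0)|\le2e^{M-Q(R\lambda_j)}(C_0\ell(0))^k$. Cauchy's estimate for $f_k$ and the identity $C_0\ell(0)R/\rho=1/2$ now prove (c). ∎

**Proposition 20 (Correction).** Let $A$ be entire and $SU(2)$-valued on $\mathbb R$, with $\|A-I\|\le e^{-4M}$ on $|z|\le\rho$. Assume (3).

(i) For $b=1$, there is an $SU(2)$-valued $\omega$-circuit $U$ of depth $O(n+\rho^2T(\rho))$ such that $\|U(z)-A(z)\|\le(|z|/R)^n$ for $|z|\le R$.

(ii) There is an $\omega$-circuit with $2+\log_2b$ ancillas and depth $O(n/b^2+\rho^2T(\rho))$ that has error $O(R^{-n/2})$ for $A$.

*Proof.* Number the $\lambda_j$ in the order in which the tour first exposes them. By Lemma 19(c) and $M\ge\log(8n)$,

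$$\|\Pi(A-I)\|_*\le4ne^{-3M}\le\frac1{128n^2}.\tag{6}$$

(i) For $f=\sum_jc_je^{i\lambda_jz}$, define

$$S_f=\prod_je^{Y_j},\qquad Y_j(z)=c_je^{i\lambda_jz}|0\rangle\langle1|-\bar c_je^{-i\lambda_jz}|1\rangle\langle0|.\tag{7}$$

We have $e^{Y_j(z)}=e^{i\lambda_jz\sigma_z/2}e^{Y_j(0)}e^{-i\lambda_jz\sigma_z/2}$. Merging adjacent diagonal factors shows that $S_f$ is an $\omega$-circuit of depth $\sum_{j=0}^n\operatorname{len}(\lambda_{j+1}-\lambda_j)$, where $\lambda_0=\lambda_{n+1}=0$. This is at most twice the cost of the tour.

Let $\mathcal J$ be the real space of polynomials of degree less than $n$ with coefficients in $\mathfrak{su}(2)$, normed by $|X|=\|\Pi X\|_*$. Let $[F]$ be the Taylor polynomial of degree less than $n$ of the traceless part of $F$. If $F$ is $SU(2)$-valued on $\mathbb R$, then $[F]\in\mathcal J$. Taking the traceless part of a $2\times2$ matrix does not increase its norm.

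With $f^\#(z)=\overline{f(\bar z)}$, every $X\in\mathcal J$ has the form

$$X=f|0\rangle\langle1|-f^\#|1\rangle\langle0|+g\sigma_z,\qquad g^\#=-g .$$

Set $U_X=S_{\Pi f}\,HS_{\Pi g}H$, where $H$ is the Hadamard gate. Since $H\sigma_xH=\sigma_z$, the linear term of $U_X$ in (5) is $\equiv X$. Also $y\le4|X|$. For $|X|\le1/(64n)$, Eq. (5) and Lemma 19(b) give

$$\big|[U_X]-X\big|\le32n|X|^2\le\frac1{128n}.$$

By (6), $\big|[A]\big|\le1/(128n)$. So the continuous map $X\mapsto[A]-([U_X]-X)$ preserves the ball $|X|\le1/(64n)$. Brouwer's theorem gives a point of this ball with $[U_X]=[A]$.

A $2\times2$ matrix $tI+F_0$ of determinant one, with $F_0$ traceless, has $t^2=1-\det F_0$. The scalar parts of $U_X$ and $A$ thus have squares that agree modulo $z^n$. Both are close to $1$ at the origin, so $U_X\equiv A$. On $|z|\le R$, both matrices are within $1/2$ of $I$. The Schwarz lemma completes the proof of (i).

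(ii) Use a flag qubit and a $b$-dimensional register. A configuration defines the diagonal gate $\Phi(z)$ with entries $e^{i\mu_uz}$ on $|0,u\rangle$ and $e^{i\mu'_vz}$ on $|1,v\rangle$. Let $\lambda_j$ be first exposed by the pair $(u_j,v_j)$ of a configuration with gate $\Phi_j$. For $F=\sum_jF_je^{i\lambda_jz}$ with $2\times2$ coefficients, put

$$Y_j=F_je^{i\lambda_jz}\otimes|1,v_j\rangle\langle0,u_j|-F_j^\dagger e^{-i\lambda_jz}\otimes|0,u_j\rangle\langle1,v_j| .$$

Then $e^{Y_j}=\Phi_je^{Y_j(0)}\Phi_j^{-1}$. By Lemma 15, with one extra qubit, $G=\prod_je^{Y_j}$ has depth at most $2r$ times the cost of the tour.

Let $|+\rangle$ be the uniform state of the register. Take the block of $G$ with input $|0,+\rangle$ and output $\frac12|0,+\rangle+\frac{\sqrt3}2|1,+\rangle$. For $\|F\|_*\le1/2$, Eq. (5) shows that this block is

$$Z_F=\tfrac12I+\tfrac{\sqrt3}{2b}F+\mathcal N_F,\qquad\|\mathcal N_F\|_*\le4\|F\|_*^2 .$$

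Put $\theta=1/(20bn)$. The continuous map $F\mapsto\frac b{\sqrt3}\Pi(A-I-2\mathcal N_F)$ preserves the ball $\|F\|_*\le\theta$, because (6), Lemma 19(b) and $b^2\le n$ bound its norm by

$$\frac b{\sqrt3}\Big(\frac1{128n^2}+16n\theta^2\Big)\le\theta .$$

At a fixed point, $Z_F\equiv A/2$. Since $\|Z_F-A/2\|\le1$ on $|z|\le R$, the Schwarz lemma gives $\|Z_F-A/2\|\le R^{-n}$ on $[0,1]$. Apply Theorem 5 with $k=3$. ∎

### B.3. Diophantine alphabets

*Proof of Theorem 9.* After removing the constant factor $V(0)$, we may write $V(z)=\prod_je^{zX_j}$ with $X_j\in\mathfrak{su}(2)$ and $\sum_j\|X_j\|\le W$. We apply Proposition 20 twice.

*Step 1: a coarse approximation on a large disc.* Let $\rho\ge W$ be a large integer, and put $N=\rho^{12}$. Subdividing factors when necessary, write $V=V_1\cdots V_N$, where each $V_j$ has $V_j(0)=I$ and weight at most $\rho^{-11}$. On $|z|\le\rho^2$,

$$\|V_j-I\|\le2\rho^{-9}\le(32\rho^2)^{-4}.$$

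Apply Proposition 20(i) to each $V_j$, with radius $\rho^2$, $n=4\rho^2$ and $M=\log(8n)$. The corresponding $R$ exceeds $e\rho$. We obtain circuits $U_j$ with $\|U_j-V_j\|\le e^{-4\rho^2}$ on $|z|\le\rho$.

On this disc, $\|V_j^{\pm1}\|\le e^{\rho^2/N}$. So $U_0=U_1\cdots U_N$ satisfies

$$\|V^{-1}U_0-I\|\le e^{2\rho^2}\big((1+e^{-4\rho^2})^N-1\big)\le e^{-\rho}.$$

Every $A\in SL_2(\mathbb C)$ has $\|A^{-1}-I\|=\|A-I\|$. Hence $A=U_0^{-1}V$ is within $e^{-\rho}$ of $I$ on $|z|\le\rho$.

Since $T$ grows at most polynomially, there is $K=K(\omega)\ge1$ such that both the depth of $U_0$ and $\rho^2T(\rho)$ are at most $\rho^K$ for large $\rho$.

*Step 2: correcting the residual.* Now let $n$ be large, and take $\rho=\lfloor n^{1/(2K)}\rfloor$ and $M=\log(8n)$. Then $\rho\ge W$, $e^{-\rho}\le e^{-4M}$ and $R\ge n^{1/(4K)}$.

Suppose $4^a\le n^{1/(4K)}$. Approximate $A$ by Proposition 20(i) if $a<2$, and by Proposition 20(ii) with $b=2^{a-2}$ otherwise. Multiplying by $U_0$ gives a circuit for $V$ with

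$$\text{depth }\ O(4^{-a}n+\sqrt n)=O(4^{-a}n),\qquad\text{error }\ O\big(n^{-n/(8K)}\big).$$

Take $n=\lceil16K\mathcal L(\varepsilon)\rceil$. For small $\varepsilon$, the error is at most $\varepsilon$. The condition on $a$ holds for $a\le c\log\log(1/\varepsilon)$ with a suitable $c=c(K)>0$. ∎

### B.4. Arbitrary incommensurate alphabets

*Proof of Theorem 10.* By telescoping, it suffices to treat one gate $V(z)=e^{iwz\sigma_z}$.

*Step 1: one frequency on a small complex disc.* We claim that there is an absolute $c_1>0$ with the following property. For every real $\theta$ and all sufficiently large $M$, some product $G(y)$ of $O(M)$ gates $e^{iy\sigma_z}$ and constant $SU(2)$ gates satisfies

$$\|G(y)^{-1}e^{i\theta y\sigma_z}-I\|\le e^{-4M}\qquad(y\in\mathbb C,\ |y|\le c_1).\tag{8}$$

The constant in $O(M)$ is absolute.

Let $k$ be large, and let $\varphi$ be the probability density proportional to $(\sin u/u)^{2k}$. Its mass outside $[-1,1]$ is at most $e^{-ck}$, for an absolute $c>0$. Define

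$$\chi=\mathbf 1_{[-\pi/2,\pi/2]}*\varphi,\qquad P(y)=\sum_{j\in\mathbb Z}\chi(y+\pi j)e^{i\theta(y+\pi j)} .$$

The translates of $\chi$ are nonnegative and sum to $1$. Hence $|P|\le1$ on $\mathbb R$, and $|P(y)-e^{i\theta y}|\le2e^{-ck}$ on $[-\frac12,\frac12]$. The function $P$ has period $\pi$ and frequencies of modulus at most $2k+|\theta|$. It is therefore a Laurent polynomial in $e^{2iy}$ of degree at most $2k$.

Let $G$ be the circuit given by Theorem 4. For real $y$,

$$\|G(y)-e^{i\theta y\sigma_z}\|^2=2-2\operatorname{Re}\big(P(y)e^{-i\theta y}\big).$$

So the left side of (8) is at most $2e^{-ck/2}$ on $[-\frac12,\frac12]$. It is at most $e^{5k}$ on the unit disc. The harmonic measure of the segment in the slit disc tends to $1$ as $y\to0$. By the two-constants theorem, the left side of (8) is at most $2e^{-ck/4}$ on a fixed disc $|y|\le c_1$. Taking $k$ to be a large multiple of $M$ proves the claim.

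*Step 2: rescaling and correcting.* Let $\alpha_s$ be irrational. Dirichlet's theorem gives infinitely many pairs of positive integers $u,p$ with $0<|u\alpha_s-p|<1/u$. The numbers $\nu=\frac\pi2|u\alpha_s-p|$ tend to zero, and the gate $e^{i\nu z\sigma_z}$ costs $u+p=O(1/\nu)$ uploads.

Fix a small such $\nu$ and put $\rho=c_1/\nu$. For large $n$, set $M=n/\rho$ and apply (8) with $y=\nu z$ and $\theta=w/\nu$. The circuit $U_0(z)=G(\nu z)$ has depth $O(M/\nu)=O(n)$. The residual $A=U_0^{-1}V$ satisfies the hypothesis of Proposition 20(i), with

$$R=\frac{\rho}{2C_0\log(e+\rho)} .$$

We obtain error at most $R^{-n}$ in depth $O(n+\rho^2T(\rho))$, with an implied constant independent of $\nu$. Letting $n\to\infty$ gives

$$\limsup_{\varepsilon\to0}\frac{D_0(V,\varepsilon)}{\log(1/\varepsilon)}\le\frac C{\log R}.$$

Finally let $\nu\to0$, so that $R\to\infty$. ∎

## Appendix C. Proofs for lower bounds

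Setting all other coordinates to zero reduces each statement to one variable.

### C.1. Mismatch at an almost-period

*Proof of Theorem 11.* Let $U$ have depth at most $D$ and error $\varepsilon$. We may assume $\varepsilon\le1/2$. Put

$$t=4q,\qquad \beta=D\max_s\omega_s,\qquad f(x)=U_{00}(x)-e^{i\eta x},$$

where $U_{00}$ is the upper left entry. Then $|f|\le\varepsilon$ on $[0,1]$. Since $e^{i\eta t}=-1$, Theorem 7(i) gives $|f(t)|\ge2-\varepsilon-\frac12\ge1$. The Leibniz rule gives $|f^{(j)}|\le2\beta^j$ on $\mathbb R$.

Let $k=\lceil6\beta t\rceil$, and interpolate $f$ at the points $0,1/k,\dots,1$. The moduli of the Lagrange polynomials at $t$ sum to at most

$$\sum_{j=0}^k\frac{(tk)^k}{j!\,(k-j)!}\le(2et)^k .$$

The interpolation remainder at $t$ is at most $2(\beta t)^{k+1}/(k+1)!\le1/2$. Hence $\varepsilon\ge\frac12(2et)^{-k}$, which proves the first statement.

For the second, suppose a circuit of depth $D$ has error at most $1/4$ for $e^{iWx\sigma_z}$. Comparing $x=0$ with $x=1/W$ gives

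$$D\max_s\omega_s/W\ge|e^i-1|-\tfrac12>0.4 .$$

Thus $D^m_\infty(W,\varepsilon)\ge cW$.

Now take $D=D^m_\infty(W,\varepsilon)$, which we may assume finite. The gate in the first statement has weight $\eta\le1\le W$, so

$$\log(1/\varepsilon)\le CD\,q(13D)\log(2q(13D)).$$

Since $q$ is nondecreasing, $D_*(\varepsilon)\le\lceil\max(C,13)\rceil D$. ∎

### C.2. A typical gate

The next lemma uses a functional that annihilates the unwanted frequencies. A functional with the same purpose is used in [6].

**Lemma 21 (Isolating a coefficient).** Let $g(x)=\sum_{j=0}^Sg_je^{i\mu_jx}$ with real $\mu_j$, and let $0<t\le1/S$. Then

$$\sup_{[0,1]}|g|\ge|g_0|\prod_{j=1}^S\Big|\sin\frac{t(\mu_0-\mu_j)}2\Big| .$$

*Proof.* Apply $\prod_{j\ge1}(\tau_t-e^{i\mu_jt})$ to $g$, where $\tau_t$ is translation by $t$, and evaluate at $0$. The result equals $g_0\prod_{j\ge1}(e^{i\mu_0t}-e^{i\mu_jt})$. Its modulus is at most $2^S\sup_{[0,1]}|g|$. ∎

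*Proof of Theorem 12.* By the Borel–Cantelli lemma, almost every $\eta$ satisfies

$$|\eta-k\cdot\omega|\ge c_\eta(1+|k|_1)^{-r-1}\qquad\text{for all }k\in\mathbb Z^r .$$

At depth at most $D$, the frequencies of $U_{00}$ lie among the $S\le(2D+1)^r$ numbers $k\cdot\omega$ with $|k|_1\le D$. Apply Lemma 21 to $e^{i\eta x}-U_{00}(x)$, with $\mu_0=\eta$ and $t=1/(S+|\eta|+D\max_s\omega_s)$. Each sine has modulus at least $(2D)^{-C_\eta}$. Hence $\log(1/\varepsilon)=O_\eta(D^r\log(2D))$, which gives the claim. ∎

### C.3. Limited width

*Proof of Theorem 13.* Put $n=\lfloor\mathcal L(\varepsilon)/28\rfloor$. For $\xi\in[0,\frac1{10n}]^n$, let $V_\xi$ be the product (7) with coefficients $\xi_j$ and frequencies $j/n$, for $0\le j<n$. Merging diagonal factors shows that $V_\xi$ is a tunable circuit of weight less than $1$. Its frequencies are multiples of $1/n$ in $[-1,1]$.

Use the unweighted $\ell^1$ norm of Fourier coefficients. In this norm $\sum_j\|Y_j\|\le1/5$. Termwise comparison of the expansions in (5) gives

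$$\|\mathcal N_\xi-\mathcal N_{\xi'}\|\le2(e^{1/5}-1)|\xi-\xi'|_1\le\tfrac12|\xi-\xi'|_1 .$$

The upper right entry of the linear term is $\sum_j\xi_je^{ijx/n}$. So the upper right entry of $V_\xi-V_{\xi'}$ has a coefficient of modulus at least $|\xi-\xi'|_1/(4n+2)$. Lemma 21, with $S=2n$ and $t=1/(2n)$, gives for large $n$

$$\sup_{[0,1]}\|V_\xi-V_{\xi'}\|\ge\frac{(8n^2)^{-2n}}{4n+2}|\xi-\xi'|_1\ge n^{-7n}|\xi-\xi'|_1\ge\varepsilon^{1/4}|\xi-\xi'|_1 .$$

Let $\xi$ range over a grid of spacing $\sqrt\varepsilon$. This gives at least $(10n\sqrt\varepsilon)^{-n}\ge\varepsilon^{-n/3}$ targets, with pairwise distances at least $\varepsilon^{3/4}>4\varepsilon$.

Let $D=D^1_a(1,\varepsilon)$, which is at least $1$. We may assume $D\le\log(1/\varepsilon)$, since otherwise the claim holds. By a volume estimate, $U(2^{a+1})$ has a net of radius $\varepsilon/(D+1)$ with at most $(3(D+1)/\varepsilon)^{2\cdot4^{a+1}}$ points. There are at most $(D+1)r^D$ upload sequences of length at most $D$. So the $\omega$-circuits of depth at most $D$ have a uniform $\varepsilon$-net of size at most $\varepsilon^{-C4^aD}$.

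Each target is approximated to error $2\varepsilon$ by an element of this net, and no element serves two targets. Therefore $C4^aD\ge n/3$. ∎
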